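# Regression Trees Know Only So Much Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted regression tree stores thresholds, counts and response averages. For median trees with uniform inputs, Wycoff (2024) showed that these yield gradient estimates whose bias is of the order of the leaf width $h$. In this article, we determine the best accuracy available to *any* function of the fitted tree when the input density is unknown. We treat median trees and CART in dimension $P\ge3$, with bounded responses, regularly shaped nodes, and at most $N^\kappa$ leaves for $\kappa$ below an explicit limit.

For a twice differentiable function and a positive $\beta$-Hölder density, $0\le\beta\le1$, the minimax gradient error is of order $h^{(1+\beta)/2}+N^{-1/(P+4)}$; here CART requires $P\ge4$. For a merely bounded density, the same formula holds with $\beta=0$. The lower bound comes from two regression problems with different gradients on which CART, with probability tending to one under a coupling, returns exactly the same tree. We also obtain sharp rates for higher derivatives and, under a further depth restriction for median trees, for the active subspace matrix.

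## 1 Introduction

Gradients underlie much of model interpretation and sensitivity analysis, but a regression tree is flat almost everywhere. Wycoff (2024) observed that each split nevertheless supplies a finite difference. The resulting Tree-Based Gradient Estimator (TBGE) needs only numbers that tree libraries already store. For a median tree of depth $K$ fit to $N$ uniform inputs, its error is

$$O_P\big(h+(Nh^{P+2})^{-1/2}\big),\qquad h=2^{-K/P}.\tag{1}$$

That article leaves open the rate under response-dependent splitting such as CART. It also asks whether combining several depths would improve the estimate.

In this article, we study the limit on all such improvements. We allow an estimator to use every threshold and every individual response in every leaf, and withhold only the positions of the inputs within the leaves. When the input density is unknown and rough, this omission can turn $h$ into $\sqrt h$.

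Our contributions, which hold for regularly shaped trees within the dimension and depth ranges of Section 4, are as follows:

1. We construct pairs of distributions that neither a median tree nor CART can distinguish, even though the thresholds are real numbers computed from the data.
2. We derive from them the minimax rates for reading derivatives and the active subspace matrix from a fitted tree.
3. We show that the TBGE on a median tree is suboptimal for Hölder densities with $\beta<1$. For twice differentiable functions, its formula becomes optimal when applied at a shallower depth with volume weights.

Section 2 reviews earlier work and Section 3 defines the estimators. The rates are stated in Section 4 and the construction is given in Section 5. Section 6 discusses their scope, and the Appendix contains the proofs.

## 2 Background

### 2.1 Accuracy of Regression Trees

Existing lower bounds address leaf averaging (Tan et al., 2022), cuts near the edge of a node (Cattaneo et al., 2022), interactions that greedy splitting misses (Tan et al., 2024), stopping rules (Xu et al., 2026) and elongated cells (Bettinger et al., 2026). Our bounds apply to arbitrary post-processing of the tree. Moreover, our examples are additive and increasing in every variable, and CART always cuts them near the middle of a longest side.

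Trees can exploit smoothness through polynomial leaves (Chaudhuri et al., 1995; Zhang et al., 2024) or extrapolation over shrunken cells (Cai et al., 2023). Both approaches return to the training inputs. With those inputs and a density bounded away from zero, the optimal gradient error for twice differentiable functions is $N^{-1/(P+4)}$ (Stone, 1980).

### 2.2 Regression with Binned Inputs

When inputs are observed only through fixed bins, the regression function is only partially identified (Manski and Tamer, 2002). Kaido (2017) treats average derivatives in this setting, and Asher et al. (2018) study curvature constraints and known input distributions.

For fixed bins, our exponent has a simple explanation. A $\beta$-Hölder density can move a bin's centroid by $h^{1+\beta}$. Differentiating a $C^2$ function known to that accuracy costs a square root, as in the Landau inequality and optimal numerical differentiation (Stechkin, 1967).

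This argument does not transfer directly to trees, because thresholds carry information. A population CART cut at $t$ in a node $A$, with child means $\mu_l\ne\mu_r$, satisfies

$$\mathbb E[y\mid \mathbf x\in A,\ x_p=t]=(\mu_l+\mu_r)/2$$

(see Banerjee and McKeague, 2007). In one dimension this reveals $f(t)$ exactly, whatever the continuous positive density. Sample cuts also fluctuate on a cube-root scale (Bühlmann and Yu, 2002), and so probe the data around each face of each node. Our main task is to cancel all this information at once. Perturbing the density together with the regression function is a known device in minimax theory (Robins et al., 2009). What we add is a cancellation on faces of every positive dimension that also keeps CART's cuts in place.

## 3 Reading Derivatives from a Fitted Tree

Let $(\mathbf x_n,y_n)$, $n\le N$, be i.i.d. in $[0,1]^P\times[0,1]$. The inputs have density $\rho$. We write $f(\mathbf x)=\mathbb E[y\mid\mathbf x]$ and $\epsilon_n=y_n-f(\mathbf x_n)$.

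We grow a tree to depth $K$ by one of two rules.

- The *median tree* cycles through the variables and sends the lower half of a node's points, rounded down, to the left.
- *CART* maximizes the decrease in the residual sum of squares. Ties go to the first variable and then to the smallest threshold.

Both place the threshold midway between the two adjacent sample coordinates.

The *record* of a tree consists of its split variables, its thresholds, and the list of responses in each leaf, in sample order. It determines all node counts, means and impurities. A *read-out* is any measurable function of the record. We write $\hat f$ for the fitted step function, and $\Pi$ for the operator replacing a function by its Lebesgue average on each leaf.

### 3.1 Differentiation

If a node is split along a side of length $w$, the TBGE assigns it the slope $2(\hat\mu_r-\hat\mu_l)/w$. For each variable, it reports the last such slope on the path to $\mathbf x$.

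We make two changes. We stop at a depth $k\le K$, and we replace each child's sample mean by the Lebesgue average of $\hat f$ over that child. We call the result the *volume-weighted TBGE*. The levels below $k$ now correct for the uneven spread of the inputs.

For higher smoothness $s$, let $B$ be the depth-$k$ node containing $\mathbf x$. The *polynomial read-out* is $\nabla^r\hat\pi(\mathbf x)$, where $\hat\pi$ minimizes $\int_B(\hat f-\Pi\pi)^2$ over polynomials $\pi$ of degree less than $s$.

### 3.2 Integration

We also consider the active subspace matrix $\mathbf C^f=\int_{[0,1]^P}\nabla f\,\nabla f^\top d\mathbf x$. The Tree-Based Active Subspace (TBAS) estimator of Wycoff (2024) substitutes the TBGE into this integral.

## 4 Asymptotic Analysis

Fix $P\ge3$, an integer $s\ge2$ and one of the two splitting rules. Fix also one of two design classes:

- *Bounded:* $\rho\le2$. In this case we set $\beta=0$.
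- *Hölder:* $\frac12\le\rho\le\frac32$ and $|\rho(\mathbf x)-\rho(\mathbf z)|\le\|\mathbf x-\mathbf z\|^\beta$, for a given $\beta\in[0,1]$.

**Assumption 0.** The depth $K$ diverges through multiples of $P$, and $2^K\le N^\kappa$ for a fixed $\kappa$ strictly below the following limit.

| | Median tree | CART |
|---|---|---|
| Bounded design | $1$ | $P/(P+2)$ |
| Hölder design | $P/(P+2)$ | $(P-3)/(P+2)$, with $P\ge4$ |

Each range contains the regime $K=o(\log N)$ assumed by Wycoff (2024). The bound (1) ceases to vanish at $2^K=N^{P/(P+2)}$.

**Assumption 1.** The density belongs to the design class, and with probability at least $0.9$ the tree is *regular*. This means that it is complete to depth $K$, that all sides of depth-$k$ nodes are within a factor $3$ of $2^{-k/P}$, and that every leaf has at least $Nh^P/3$ points.

**Assumption 2.** The function $f$ is $C^s$, and its partial derivatives of order at most $s$ are bounded by $1$.

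The *worst-case error* of a read-out is the infimum of those $z$ which its error exceeds with probability at most $1/4$, under every distribution satisfying Assumptions 1 and 2. The *minimax error* $\mathcal R$ is the infimum of this over read-outs. All statements are for large $N$, with constants independent of $N$ and $K$.

**Theorem 4.1.** *Under Assumptions 0–2, for every $\mathbf x\in[0,1]^P$ and integer $1\le r<s$,*

$$\mathcal R\big(\nabla^rf(\mathbf x)\big)\asymp\varepsilon^{1-r/s},\qquad \varepsilon=h^{1+\beta}+N^{-s/(2s+P)}.$$

*The polynomial read-out attains this rate for a suitable $k$ with $2^{-k/P}\asymp\varepsilon^{1/s}$. When $s=2$, so does the volume-weighted TBGE.*

Take $s=2$. For Lipschitz densities, no combination of depths improves on the term $h$ in (1). For $\beta<1$, no read-out achieves it. When $h^{1+\beta}$ dominates $\varepsilon$, the optimal finite difference is taken at depth about $(1+\beta)K/2$.

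For bounded designs, the minimax error of CART is at least of order $N^{-1/(2P+4)}$ at every permitted depth. That of the median tree is at least of order $N^{-1/(2P)}$.

Integration removes the square root, but some loss remains.

**Theorem 4.2.** *Suppose that Assumptions 0–2 hold and that $\kappa<P/(P+2+2\beta)$, which is automatic for CART. Then $\mathcal R(\mathbf C^f)\asymp h^{1+\beta}$. The lower bound holds even if $f$ is known to be affine.*

Thus, over bounded designs and the permitted depths, even the slope of a linear model cannot be recovered from CART faster than $N^{-1/(P+2)}$.

We next compare these limits with the original estimators, and with a slightly larger record.

**Theorem 4.3.** *Consider the median tree under Assumptions 0–2 with $s=2$.*

*(a) For Hölder designs and $\kappa<P/(P+4)$, the worst-case errors of the TBGE and the TBAS are both of exact order $h^\beta$.*

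*(b) For either design class, if each leaf also stores the centroid of its inputs, the gradient can be estimated with worst-case error $O(h+N^{-1/(P+4)})$.*

For bounded designs and $P\ge5$, storing centroids therefore yields a rate that the ordinary median tree cannot reach at any permitted depth.

## 5 Two Problems with the Same Tree

Put $a=1/(4P)$ and $\theta=\theta_0h^\beta$, where $\theta_0>0$ is a sufficiently small constant. For $g\in C^1[0,1]$ with $|g|\le\theta h$ and $|g'|\le\theta$, define

$$f_0(\mathbf x)=\tfrac12+a\sum_{p}(x_p-\tfrac12),\qquad f_1(\mathbf x)=f_0(\mathbf x)-a\,g(x_1).$$

**Theorem 5.1.** *Under Assumption 0, the design class contains densities $\rho_0,\rho_1$ with the following property. In model $i$, let $\mathbf x\sim\rho_i$ and $y\mid\mathbf x\sim\mathrm{Bernoulli}(f_i(\mathbf x))$. The two samples can be coupled so that, with probability tending to one, both trees are regular and their records are identical.*

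*This holds simultaneously for up to $N$ trees, each grown by the same rule on a subsample of at least $N/2$ distinct observations selected independently of the data.*

### 5.1 What the Tree Can See

Let $\ell=\log N$ and $m=Nh^P$. Set

$$\eta=\ell^2m^{-1/2}\ \text{ for the median tree},\qquad \eta=\ell^2(mh^2)^{-1/3}\ \text{ for CART}.$$

By Assumption 0, $\eta\le N^{-c}$ for some $c>0$.

Let $O\subset[0,1]$ be the set of points within $\eta h$ of the grid $h\mathbb Z$. Each *cell* $[jh,(j+1)h]$ contains one open interval $I_j$ of the complement of $O$. Let $q$ fix the points of $O$ and send each $I_j$ to its midpoint, and apply it to vectors coordinatewise.

We will show that all cuts fall in $O$, so that the tree sees only the coarsened data $(q(\mathbf x_n),y_n)$. An input is seen exactly only on $V=O^P$, which has volume $(2\eta)^P$. Elsewhere, at least one coordinate is hidden and can be shifted to offset $g$.

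### 5.2 The Compensating Density

Write $\langle\cdot\rangle$ for conditional expectation given $q$ under Lebesgue measure. It factorizes over functions of distinct coordinates.

By rescaling fixed smooth bumps, choose $h$-periodic functions $\psi,\varphi$ that are $O(1)$, are $O(1/h)$-Lipschitz, and vanish within $h/4$ of the grid. Take $\psi$ odd about cell midpoints, and normalize so that

$$\langle\psi\rangle=0,\qquad\langle t\psi(t)\rangle=h\mathbf 1_{O^c},\qquad\langle\varphi\rangle=\mathbf 1_{O^c}.$$

Then $\chi=1-\varphi$ satisfies $\langle\chi\rangle=\mathbf 1_O$. Define

$$U=\sum_{p=2}^P\psi(x_p)\prod_{1<i<p}\chi(x_i),\qquad Q=\prod_{i=2}^P\chi(x_i).$$

The function $U$ shifts the mean of the first hidden coordinate among $x_2,\dots,x_P$.

Let $\bar g_j$ and $h_j$ be the averages over $I_j$ of $g(t)$ and of $\psi(t)(t-g(t))$. Then $h_j=h(1+O(\theta))\ge h/2$. Choose $g_j^*=O(\theta h)$ so that $g-g_j^*\varphi$ integrates to zero over the whole of cell $j$. For $x_1$ in that cell, set

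$$T(\mathbf x)=\frac{g(x_1)-g_j^*\varphi(x_1)}{h}\,U+\frac{\psi(x_1)}{h_j}\Big(g_j^*+(\bar g_j-g_j^*)\,Q\Big).\tag{2}$$

For $i=0,1$, our densities are

$$\rho_i=1+iT\quad\text{(Hölder class)},\qquad \rho_i=\frac{(1+iT)\mathbf 1_{V^c}}{1-|V|}\quad\text{(bounded class)}.$$

We call the second pair *perforated*.

Formula (2) has two purposes. It matches the laws of the coarsened data outside $V$. In addition, all its $x_1$-factors integrate to zero on each cell, which we use to show that CART never prefers a cut through the perturbation.

## 6 Discussion

**Summary:** We found the minimax rates for reading derivatives and the active subspace matrix from regular median trees and CART, within the ranges of Section 4. For twice differentiable functions, gradient error of order $h$ over a Hölder design class requires $\beta=1$.

**Limitations:** The hard distributions depend on $N$ and $K$, as is usual in minimax theory. They do not contradict (1) for uniform inputs. Their responses are binary, and we claim no lower bound for Gaussian or noiseless responses. Regularity is proved for the hard distributions but assumed in the upper bounds, whose tuning uses $s$ and $\beta$.

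**Conclusions:** In this setting, the obstacle is the absence of input locations from the record. For median trees and twice differentiable functions, $P$ additional numbers per leaf remove it.

**Future Work:** We do not know whether the depth limits are necessary. Fully grown trees and trees with random thresholds cut through the regions where we hide our perturbation, so they may retain more information. Dimension two and random feature selection also remain open.

## References

- Asher, S., Novosad, P., and Rafkin, C. (2018). Partial identification of expectations with interval data. arXiv:1802.10490.
- Banerjee, M. and McKeague, I. (2007). Confidence sets for split points in decision trees. *Ann. Statist.*
- Bettinger, J., Portier, F., and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.*
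- Cai, Y., Ma, Y., Dong, Y., and Yang, H. (2023). Extrapolated random tree for regression. *ICML*.
- Cattaneo, M., Klusowski, J., and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
- Chaudhuri, P., Lo, W.-D., Loh, W.-Y., and Yang, C.-C. (1995). Generalized regression trees. *Statistica Sinica*.
- Kaido, H. (2017). Asymptotically efficient estimation of weighted average derivatives with an interval censored variable. *Econometric Theory*.
- Manski, C. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica*.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Stechkin, S. (1967). Best approximation of linear operators. *Math. Notes*.
- Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*
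- Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*.
- Tan, Y. S., Klusowski, J., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
- Wycoff, N. (2024). Regression trees know calculus. arXiv:2405.13846; NeurIPS 2025 version.
- Xu, Z., Cai, Y., and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
- Zhang, Y., Ji, W., and Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.

## A Proofs

Constants $C$ may change from line to line and do not depend on $\theta_0$. For a box $B$, we write $|B|$ for its volume, $\rho(B)$ for its probability and $n_B$ for its sample count.

### A.1 Preliminaries

The first lemma is standard.

**Lemma A.1.** *Let $\rho\le2$. With probability at least $1-N^{-2}$, for all boxes $B$ and $Z\in\{1,y,f(\mathbf x)\}$,*

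$$\Big|\frac1N\sum_{\mathbf x_n\in B}Z_n-\mathbb E[Z\mathbf 1_B]\Big|\le C\Big(\sqrt{\frac{\rho(B)\ell}{N}}+\frac\ell N\Big),\qquad\Big|\sum_{\mathbf x_n\in B}\epsilon_n\Big|\le C\sqrt{n_B\ell}.$$

*Proof.* Apply Bernstein's inequality and a union bound to the boxes with corners in $N^{-1}\mathbb Z^P$. Any box lies between two of these whose probabilities differ by $O(1/N)$. Since $Z\ge0$, the first bound follows.

It implies $N\rho(B)\le2n_B+C\ell$. The noise sum is therefore at most $\min\{n_B,C(\sqrt{n_B\ell}+\ell)\}$, which gives the second bound. ∎

**Lemma A.2.** *The densities of Section 5 belong to their design classes, $T=0$ on $V$, and*

$$\langle T\rangle=0,\qquad\langle(1+T)f_1\rangle=\langle f_0\rangle-a\,g\,\mathbf 1_V.\tag{3}$$

*These identities also hold if one coordinate $x_p$ is held fixed within $h/4$ of the grid instead of being averaged, provided its factor $\mathbf 1_O(x_p)$ in $\mathbf 1_V$ is replaced by $1$.*

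*Proof.* Every term of $T$ contains a factor $\psi$. Hence $\langle T\rangle=0$ and $T=0$ on $V$.

Put $W=\prod_{i\ge2}\mathbf 1_O(x_i)$. We have $\langle U\rangle=0$, $\langle Q\rangle=W$ and

$$\Big\langle U\sum_{i\ge2}x_i\Big\rangle=h\sum_{p\ge2}\mathbf 1_{O^c}(x_p)\prod_{1<i<p}\mathbf 1_O(x_i)=h(1-W).$$

Since $f_1$ is additive, $\langle Tf_1\rangle/a$ equals $g(x_1)(1-W)$ when $x_1\in O$. When $x_1\in I_j$, it equals

$$(\bar g_j-g_j^*)(1-W)+g_j^*+(\bar g_j-g_j^*)W=\bar g_j.$$

This proves (3). For an unaveraged coordinate we used only $\psi=\varphi=0$, so the extension follows too.

Finally, $T$ is continuous, $|T|\le C\theta$, and its Lipschitz constant is at most $C\theta/h$. Therefore

$$|T(\mathbf x)-T(\mathbf z)|\le C\theta\min(1,\|\mathbf x-\mathbf z\|/h)\le C\theta_0\|\mathbf x-\mathbf z\|^\beta.$$

For small $\theta_0$, the densities lie in the required classes. ∎

### A.2 Location of the Cuts

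Set $\delta=\eta h/(2K)$. A *nominal box* of depth $k$ is obtained from the unit cube by halving a longest side $k$ times. A depth-$k$ node is *aligned* if its endpoints are within $k\delta$ of those of a nominal box. A cut $(p,t)$ is *optimal* if it divides the sample as the splitting rule requires, before ties are broken.

**Lemma A.3.** *Consider either CART under one of the two perforated models, or the median tree under any density $\rho\le2$ for which $q(\mathbf x)$ has the same law as under the uniform distribution on $[0,1]^P$ or on $V^c$.*

*On the event of Lemma A.1, let $A$ be an aligned node of depth $k<K$ with center $\mathbf c$. Every optimal cut of $A$ is on a longest nominal side and satisfies $|t-c_p|<\delta$.*

*Proof.* Fix a direction $p$ and let $w$ be the width of $A$ in it. All sides of $A$ are comparable to $w$ and at least $h/2$, and their endpoints lie in $O$. On a longest nominal side, $c_p$ is within $k\delta$ of the grid, so $[c_p-\delta,c_p+\delta]\subset O$.

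For $|v|\le\frac12$, put $t=c_p+vw$ and $A_v=A\cap\{x_p\le t\}$. Define errors $e$ and $E$ by

$$M(v):=\frac{n_{A_v}}{N|A|}=\tfrac12+v+e(v),$$

$$Z(v):=\frac{1}{N|A|aw}\sum_{\mathbf x_n\in A_v}\big(f_0(\mathbf c)-y_n\big)=\tfrac12\big(\tfrac14-v^2\big)+E(v).$$

The leading terms are the population values for $f_0$ with uniform inputs. Decompose $e=e_S+e_V+e_T$, and likewise $E$. The three parts are the sampling error, the effect of removing $V$, and the effect of passing from perforated model 0 to model 1. Put

$$\nu=\sqrt{\ell/(N|A|w^2)},\qquad\xi=\eta^{P-1}h/w.$$

*Step 1: sampling.* Lemma A.1 gives $|e_S|\le Cw\nu$. For CART we have $\nu\to0$. Applying the lemma to $A_v$ and to the slab between $c_p$ and $t$ then gives

$$|E_S|\le C\nu,\qquad|E_S(v)-E_S(0)|\le C(\nu|v|^{1/2}+\nu^2).\tag{4}$$

*Step 2: removing $V$.* The function $\mathbf 1_O-2\eta$ has an antiderivative bounded by $\eta h$. For an interval $I$ with midpoint $c$, it follows that

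$$|I\cap O|=2\eta|I|+O(\eta h),\qquad\int_{I\cap O}(z-c)\,dz=O(\eta h|I|).$$

The density changes by $(|V|-\mathbf 1_V)/(1-|V|)$. Multiplying the first estimate over coordinates gives $|e_V|\le C\xi$.

In $E_V(v)-E_V(0)$, expand $f_0(\mathbf c)-f_0(\mathbf x)=-a\sum_i(x_i-c_i)$. The term $i=p$ contributes $-\int_0^vz\,de_V(z)$, which is $O(\xi|v|)$ by parts. For $i\ne p$, the constant part of the density change integrates to zero, and the two estimates bound the rest by $C\xi|v|$. Since $E_V(-\frac12)=0$, we obtain

$$|e_V|,\,|E_V|\le C\xi,\qquad|E_V(v)-E_V(0)|\le C\xi|v|.\tag{5}$$

Note that $w\xi/\delta=2K\eta^{P-2}\to0$, because $P\ge3$.

*Step 3: the median tree.* For $t\in O$, the probability of $A_v$ depends only on the law of $q(\mathbf x)$. Hence $M(v)=\frac12+v+O(\xi+w\nu)$. Also $w^2\nu\le Ch\sqrt{\ell/m}=o(\delta)$. The cut at $c_p-\delta$ therefore sends too few points left, and the cut at $c_p+\delta$ sends too many. This settles the median tree, and the remaining steps concern CART.

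*Step 4: the perturbation.* By (3), $e_T(v)=E_T(v)=0$ whenever $t\in O$. Otherwise, let $d>\eta h$ be the distance from $t$ to the grid. Only the slab between $t$ and the nearest point of $O$ contributes. This slab misses $V$ and has width at most $d$. We claim that

$$|e_T(v)|\le C\theta\frac dw,\qquad|E_T(v)|\le C\theta\frac dw\Big(\frac dw+|v|\Big).\tag{6}$$

The first bound follows from $|T|\le C\theta$.

If $d\le h/4$, use the extension in Lemma A.2. The slab has the same mass in both models. Its response integrals differ only through the part where all other coordinates lie in $O$. Thus

$$|E_T|\le C\theta h\,d\,\eta^{P-1}/w^2\le C\theta d^2/w^2.$$

If $d>h/4$, then up to a bounded factor, $E_T$ is $(|A|w)^{-1}$ times the slab integral of

$$g(1+T)-T\sum_i(x_i-c_i).$$

The term $g(1+T)$ and the term $i=p$ satisfy (6) by pointwise bounds.

For $i\ne p$, note that $T$ is a sum of $P+1$ products of univariate functions. Each factor $\phi$ is a constant plus a function integrating to zero on every cell. Integration by parts gives

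$$\Big|\int_I\phi(z)(z-c)\,dz\Big|\le C\|\phi\|_\infty h|I|.$$

The $x_1$-factors are $O(\theta)$ and the others are $O(1)$. These terms therefore contribute at most $C\theta dh/w^2\le C\theta d^2/w^2$. This proves (6).

In particular, both errors are always $O(\theta)$. On a longest nominal side we have $d\le|v|w+\eta h/2$, and hence $d\le2|v|w$. On such a side,

$$|e_T(v)|\le C\theta|v|,\qquad|E_T(v)|\le C\theta v^2.\tag{7}$$

*Step 5: cuts near the ends.* Put $\alpha=M(v)/M(\frac12)$. The decrease in the residual sum of squares is

$$\frac{N|A|a^2}{M(\frac12)}\,w^2\Phi(v)^2,\qquad\Phi(v)=\frac{|Z(v)-\alpha Z(\frac12)|}{\sqrt{\alpha(1-\alpha)}}.$$

Here $M(\frac12)=1+o(1)$ does not depend on $p$. On a longest nominal side, $\Phi(0)=\frac14+o(1)$.

Suppose $|v|>\frac12-\tau$ for a small constant $\tau$, and let $B$ be the thinner child. Then $n_B\le(2\tau+o(1))N|A|\le n_A/2$. The regression function varies by $O(w)$ on $A$, so Lemma A.1 gives

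$$\Big|\sum_{\mathbf x_n\in B}(y_n-\bar y_A)\Big|\le C\big(wn_B+\sqrt{n_B\ell}\big).$$

The decrease is at most $2/n_B$ times the square of this sum, and so at most $(C\tau+o(1))N|A|w^2$. Fix $\tau$ small enough that all such cuts lose to the central cut of a longest side.

*Step 6: the remaining cuts.* Let $|v|\le\frac12-\tau$, and let $\zeta$ be the largest of $|e(v)|,|E(v)|,|e(\frac12)|,|E(\frac12)|$. For small $\zeta$, $\Phi$ is a smooth function of $v$ and these four errors. Its denominator is stationary at $\alpha=\frac12$, so Taylor's theorem gives

$$\Phi(v)=\tfrac12\sqrt{\tfrac14-v^2}+2E(v)-E(\tfrac12)+O(|v|\zeta+\zeta^2).$$

On any side, $\Phi\le\frac14+C\theta+o(1)$. A nominally shorter side has $\frac12+o(1)$ times the width of a longest one, so it loses when $\theta_0$ is small.

On a longest side, $\zeta\le C(\xi+\nu+\theta|v|)$. Combining (4), (5) and (7),

$$\Phi(v)-\Phi(0)\le-\tfrac12v^2+C\big(\theta v^2+\xi|v|+\xi^2+\nu|v|^{1/2}+\nu^2\big).$$

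For small $\theta_0$, this is negative unless $|v|\le C(\xi+\nu^{2/3})$. We saw that $w\xi=o(\delta)$, and

$$w\nu^{2/3}\le Ch\big(\ell/(mh^2)\big)^{1/3}=Ch\eta\,\ell^{-5/3}=o(\delta).$$

This completes the proof. ∎

### A.3 Proof of Theorem 5.1

By Lemma A.3 and induction, the tree is complete and all its nodes are aligned. Its leaves have sides $(1+o(1))h$ and counts $(1+o(1))m$, so it is regular.

Suppose that two samples satisfy the conclusion of Lemma A.3 and have the same coarsened data. We show by induction that their records agree.

A common aligned node has endpoints in $O$, so it holds the same observation indices in both samples. All optimal cuts, for either sample, lie in the intervals $[c_p-\delta,c_p+\delta]\subset O$. Such cuts divide both samples identically, so the optimal cuts agree. Every $t$ in the gap containing an optimal cut is also optimal. The two sample coordinates bounding that gap therefore lie in the same interval, where $q$ preserves them. The thresholds are thus equal.

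It remains to couple the coarsened data. Any such coupling extends to the full samples by drawing from their conditional laws.

*Bounded class.* The responses are binary and the perforated densities vanish on $V$. By (3), $(q(\mathbf x),y)$ has exactly the same law in both models.

*Hölder class, CART.* Conditional on no input falling in $V$, the samples follow the perforated models. The complementary event has probability at most

$$N(2\eta)^P=C\ell^{2P}N^{1-P/3}\,2^{K(P+2)/3},$$

which tends to zero because $\kappa<(P-3)/(P+2)$.

*Hölder class, median tree.* By (3), $q(\mathbf x)$ has the same law in both models, so Lemma A.3 applies to both. The conditional success probabilities differ only on $V$, by $O(h)$, and lie in $[\frac14,\frac34]$. The Kullback–Leibler divergence between the coarsened samples is at most

$$CN\eta^Ph^2=C\ell^{2P}(mh^2)^{1-P/2},$$

which tends to zero because $\kappa<P/(P+2)$ and $P\ge3$. Pinsker's inequality supplies the coupling.

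For subsampled trees, use the same coupling and apply Lemma A.1 to each subsample. Only constants change, and the total failure probability is $O(1/N)$. ∎

### A.4 Proof of Theorem 4.1

*Lower bound.* Suppose two admissible distributions give record laws at total variation distance below $\frac12$. Then the minimax error is at least half the distance between their targets.

Apply Theorem 5.1 with

$$b=h^{(1+\beta)/s}\ge h,\qquad g(t)=\theta_0b^s\sin\big((t-t_0)/b\big).$$

The conditions on $g$ hold, and $f_0,f_1$ satisfy Assumption 2. For suitable $t_0$, their $r$th derivatives at $\mathbf x$ differ by $a\theta_0b^{s-r}$.

For CART this suffices, since Assumption 0 gives $h^{1+\beta}\ge N^{-2/(P+4)}\ge N^{-s/(2s+P)}$.

For the median tree, we add Stone's two-point argument. Take uniform inputs, for which the tree is regular with high probability by Lemma A.3, and Bernoulli responses. Compare $f_0$ with $f_0+cb^sG((\cdot-\mathbf x)/b)$, where now $b=N^{-1/(2s+P)}$ and $G$ is a smooth compactly supported function with $\partial_1^rG(0)\ne0$. The divergence between the full samples is $O(c^2)$, and the targets differ by order $cb^{s-r}$. Take $c$ small.

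*Upper bound.* Work on the event that the tree is regular and Lemma A.1 holds. Let $\bar\epsilon_A$ be the average noise in a leaf $A$. We claim that, on $A$,

$$\hat f=\Pi f+O(h^{1+\beta})+\bar\epsilon_A.\tag{8}$$

For bounded designs, this holds because $f$ varies by $O(h)$ on $A$.

For Hölder designs, the empirical distribution function of each coordinate within $A$ differs from the uniform one by $O(h^\beta+\sqrt{\ell/m})$. Assumption 0 gives $\sqrt{\ell/m}\le h$. The sample centroid is therefore within $O(h^{1+\beta})$ of the center of $A$. A first-order Taylor expansion, whose remainder is $O(h^2)$, proves (8).

Choose $k$ so that $b=2^{-k/P}\in[C_0\varepsilon^{1/s},2C_0\varepsilon^{1/s}]$. Then $b\ge C_0h$. Let $\|\cdot\|_B$ be the root mean square over the depth-$k$ node $B$ containing $\mathbf x$. By rescaling and equivalence of norms, polynomials of degree less than $s$ satisfy

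$$\sup_B\|\nabla^j\pi\|\le Cb^{-j}\|\pi\|_B,\qquad 0\le j<s.$$

Hence $\|\Pi\pi-\pi\|_B\le C(h/b)\|\pi\|_B\le\frac12\|\pi\|_B$ for large $C_0$. The least squares fit is therefore unique, and it returns $\pi$ when given $\Pi\pi$.

By the Riesz representation, each entry of the read-out equals $|B|^{-1}\int_B\hat f\,\Pi\pi^*$ for a polynomial with $\sup_B|\pi^*|\le Cb^{-r}$. It is thus a combination of leaf means with weights

$$|\lambda_A|\le Cb^{-r}|A|/|B|.$$

Comparing $f$ with its Taylor polynomial at $\mathbf x$ and using (8), the error of this entry is at most

$$Cb^{-r}(b^s+h^{1+\beta})+\Big|\sum_{A\subset B}\lambda_A\bar\epsilon_A\Big|.$$

For CART, Lemma A.1 and Assumption 0 give $|\bar\epsilon_A|\le C\sqrt{\ell/m}\le Ch^{1+\beta}$. In the Hölder case this uses $(P-3)/(P+2)<P/(P+4)$.

For the median tree, the weights and the regularity event depend only on the inputs. Given the inputs, the last sum is centered, with variance at most $Cb^{-2r}/(Nb^P)\le Cb^{-2r}\varepsilon^2$. By Chebyshev's inequality, it is $O(b^{-r}\varepsilon)$ for all entries with probability at least $0.9$.

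In both cases, the error is $O(\varepsilon^{1-r/s})$ outside an event of probability at most $0.2+N^{-2}$.

Finally, let $s=2$. Regularity forces each variable to be split within any $4P$ consecutive levels, so the volume-weighted TBGE uses nodes with sides of order $b$. It is exact on $\Pi\pi$ for affine $\pi$, and its weights obey the same bound. The same argument applies. ∎

### A.5 Proof of Theorem 4.2

For the lower bound, take $g(t)=\theta ht$ in Theorem 5.1. Both functions are affine, and the $(1,1)$ entries of their matrices are $a^2$ and $a^2(1-\theta_0h^{1+\beta})^2$.

For the upper bound, the restriction on $\kappa$ gives $\sqrt{\ell/m}\le h^{1+\beta}$. By (8) and Lemma A.1, $\|\hat f-\Pi f\|_\infty\le C_1h^{1+\beta}$ on the event used above.

Fix a countable, uniformly dense subset of the class in Assumption 2. Let $\tilde f$ be its first member with $\|\hat f-\Pi\tilde f\|_\infty\le2C_1h^{1+\beta}$, or zero if there is none. Our read-out is $\mathbf C^{\tilde f}$.

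Put $D=\tilde f-f$. One-sided differences give $\|\nabla D\|_\infty\le C(\|D\|_\infty/b+b)$ for any $b\le\frac12$. Hence

$$\|D\|_\infty\le\|\Pi D\|_\infty+Ch\|\nabla D\|_\infty\le3C_1h^{1+\beta}+C\frac hb\|D\|_\infty+Chb.$$

Taking $b$ to be a large multiple of $h$ yields $\|D\|_\infty\le Ch^{1+\beta}$.

The $(p,i)$ entry of $\mathbf C^{\tilde f}-\mathbf C^f$ is $\int(\partial_pD\,\partial_i\tilde f+\partial_pf\,\partial_iD)$. Integration by parts bounds it, including the boundary terms, by $C\|D\|_\infty$. ∎

### A.6 Proof of Theorem 4.3

*(a)* Here $\sqrt{\ell/m}=o(h^2)$. The argument for (8) applies to all nodes in the last $P$ levels, so their means are within $O(h^{1+\beta})$ of the Lebesgue averages of $f$. Dividing by widths of order $h$ bounds the TBGE error by $Ch^\beta$, uniformly in $\mathbf x$. The same bound follows for the TBAS.

For the converse, take $f=f_0$ and $\rho(\mathbf x)=1+\theta(-1)^j\psi(x_1)$ for $x_1$ in cell $j$. This density is in the Hölder class and leaves the law of $q(\mathbf x)$ unchanged, so Lemma A.3 applies.

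On every path, the last split in $x_1$ divides a side of length $2h(1+o(1))$. The density moves the mean of $x_1$ up by $\theta h(1+o(1))$ in the left child, and down by $\theta h(1+o(1))$ in the right child. Sampling changes the child means by $o(h^2)$. The first component of the TBGE is therefore $a(1-2\theta+o(\theta))$ everywhere. Both it and the $(1,1)$ entry of the TBAS have error of order $\theta=\theta_0h^\beta$.

*(b)* Redefine $\Pi$ as the sample average on each leaf. For affine $\pi$, this is the value of $\pi$ at the stored centroid, so the polynomial read-out remains computable. Equation (8) now holds without the term $O(h^{1+\beta})$. The rest of the upper bound in Section A.4 is unchanged, with $b\asymp h+N^{-1/(P+4)}$. ∎
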